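# A Short Proof of the Local Self-concordance of Barrier Functions Based on b-Kernel Functions

Claude

*Autonomous unpublished manuscript*

*Bai, Lesaja, Mansouri, Roos and Zangiabadi proved that every b-kernel function yields a locally self-concordant barrier function for the self-dual linear optimization problem, with explicit bounds for the two local parameters. Their proof determines the stationary points of a cubic maximization problem in 2n variables. We obtain the same bounds, under the same assumptions, from the chain rule in one variable, the Cauchy–Schwarz inequality and the arithmetic–geometric mean inequality for three numbers. No optimization problem is solved and no cases are distinguished. On the central path, the same formulas give the exact value of one parameter and a smaller upper bound for the complexity number.*

**Keywords:** *Linear optimization, Interior-point method, Kernel function, Local self-concordance, Complexity number.*

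**AMS Subject Classification:** 90C05, 90C51.

## 1. Introduction

Interior-point methods (IPMs) have been a central tool in linear optimization (LO) since the paper of Karmarkar [5]. Nesterov and Nemirovskii [8] traced their efficiency to two inequalities between the derivatives of the underlying barrier function. A barrier function that satisfies these inequalities throughout its domain, with constants $\kappa$ and $\nu$, is a self-concordant barrier function (SCBF). The iteration bound of the associated short-step method is governed by the *complexity number* $\kappa\sqrt{\nu}$; see Glineur [4].

A second line of research replaces the logarithmic barrier function by functions built from a univariate kernel function; see Peng et al. [9] and Bai et al. [1]. These functions lead to efficient IPMs, although they are usually not SCBFs. Bai et al. [2] connected the two theories by allowing $\kappa$ and $\nu$ to depend on the point $x$. Their main result is that the barrier functions based on so-called b-kernel functions are *locally self-concordant* (LSC), with explicit upper bounds for $\nu(x)$ and $\kappa(x)$ [2, (48) and (58)]. These bounds are constant along the central path. For many kernel functions they give a complexity number there below the classical value $\sqrt{2n}$ of the logarithmic barrier function.

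To our knowledge, the proof in [2] is the only one in the literature. It starts from the partial derivatives of the variance vector and reduces the bound for $\kappa(x)$ to maximizing a cubic form over an ellipsoid in $\mathbb{R}^{2n}$. It then solves the Lagrange conditions for four types of indices, and finally optimizes over the partitions of the index set into these types.

Our purpose is to prove the same result without these steps. Along a line, each entry of the variance vector is a concave function whose square is a quadratic polynomial. As a consequence, the second derivative of each term of the barrier function is a sum $A+B$ of two nonnegative numbers. The square of its third derivative is a product of three linear forms in $A$ and $B$. One application of the arithmetic–geometric mean (AM–GM) inequality then gives exactly the constant of [2].

Several ingredients are taken from earlier work. The statement of the theorem, the functions $\xi$ and $\varphi$ in it, and the use of the Cauchy–Schwarz inequality for $\nu(x)$ come from [2]. Our derivative formulas are equivalent to [2, (43)–(45)]. Estimating a sum term by term is the standard argument for sums of SCBFs; see Nesterov [7, Chapter 4]. It is also a familiar technique to split a second derivative into nonnegative parts and to bound the third derivative in terms of these parts; see Nesterov and Nemirovskii [8], den Hertog et al. [3] and Glineur [4]. Lewis and Sendov [6] construct SCBFs by viewing the geometric mean as a root of a polynomial. The proof of the main theorem below does not rely on any result from these works.

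Section 2 defines the barrier functions. Section 3 contains the main theorem and its complete proof. In Section 4 we deduce the bounds of [2] on the central path, and then sharpen them as a by-product. Section 5 has some closing remarks.

**Notations:**

Products and square roots of vectors are taken entrywise, and $e$ is the all-one vector. We write $\nabla\Psi(x)[h]$, $\nabla^2\Psi(x)[h,h]$ and $\nabla^3\Psi(x)[h,h,h]$ for the first three derivatives of $\alpha\mapsto\Psi(x+\alpha h)$ at $\alpha=0$.

## 2. Kernel-function Based Barrier Functions for the Self-dual LO Problem

Every LO problem can be embedded in a self-dual problem

$$\min\{q^Tx:\ x\ge 0,\ s(x):=Mx+q\ge 0\}, \tag{SP}$$

in which $M$ is a skew-symmetric $n\times n$ matrix, $n\ge2$, $q=(0,\dots,0,n)^T$ and $s(e)=e$; see Roos et al. [10, Part I]. Let $\mathcal P^0:=\{x:\ x>0,\ s(x)>0\}$. For fixed $\mu>0$, the *variance vector* of $x\in\mathcal P^0$ is

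$$v=v(x):=\sqrt{\frac{x\,s(x)}{\mu}}.$$

Since $x^TMx=0$, we have

$$\sum_{i=1}^n v_i^2=\frac{q^Tx}{\mu}. \tag{1}$$

Consider a three times differentiable function

$$\psi(t)=\frac{t^2-1}{2}+\psi_b(t),\qquad t>0,$$

such that $\psi(1)=\psi'(1)=0$ and $\psi(t)\to\infty$ as $t\downarrow0$. It is called a *b-kernel function* if its barrier term $\psi_b$ satisfies

$$\psi_b'(t)<0,\qquad \psi_b''(t)>0,\qquad \psi_b'''(t)<0,\qquad t>0. \tag{2}$$

By (1), we have $2\sum_i\psi(v_i)=q^Tx/\mu+\Psi(x)$, where

$$\Psi(x):=2\sum_{i=1}^n\psi_b(v_i)-n,\qquad x\in\mathcal P^0.$$

This is the barrier function to be studied. Its normalization is that of [2, (21) and (22)].

## 3. Local Self-concordance

The function $\Psi$ is LSC at $x\in\mathcal P^0$ if there are finite $\nu,\kappa\ge0$ such that, for all $h\in\mathbb R^n$,

$$(\nabla\Psi(x)[h])^2\le\nu\,\nabla^2\Psi(x)[h,h],\qquad |\nabla^3\Psi(x)[h,h,h]|\le2\kappa\,(\nabla^2\Psi(x)[h,h])^{3/2}.$$

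The least such numbers are denoted by $\nu(x)$ and $\kappa(x)$. As in [2], we put

$$\xi(t):=\psi_b''(t)-\frac{\psi_b'(t)}{t},\qquad \bar\varphi(t):=\frac{\psi_b'(t)\,\psi_b'''(t)}{\psi_b''(t)\,\xi(t)},\qquad \varphi(t):=\min\{2,\bar\varphi(t)\}.$$

All three functions are positive, by (2). Hence so are

$$N(t):=\frac{2\,\psi_b'(t)^2}{\psi_b''(t)},\qquad K(t):=\frac{1}{\sqrt2\,\varphi(t)\sqrt{3-\varphi(t)}}\cdot\frac{-\psi_b'''(t)}{\psi_b''(t)^{3/2}}.$$

The following statement comprises Theorem 4.1 and the bounds (48) and (58) of [2].

**Theorem 3.1.** *Let $\psi$ be a b-kernel function, $\mu>0$ and $x\in\mathcal P^0$. Then the Hessian of $\Psi$ at $x$ is positive definite, and $\Psi$ is LSC at $x$, with*

$$\nu(x)\le\sum_{i=1}^nN(v_i),\qquad \kappa(x)\le\max_{1\le i\le n}K(v_i).$$

The next three subsections give the proof.

### 3.1. Derivatives along a Line

Fix $h\in\mathbb R^n$ and an index $i$. For $\alpha$ near $0$, let

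$$w(\alpha):=v_i(x+\alpha h),\qquad f_i(\alpha):=2\psi_b(w(\alpha)).$$

Then $\Psi(x+\alpha h)=\sum_if_i(\alpha)-n$, and

$$\mu\,w(\alpha)^2=(x_i+\alpha h_i)\,(s_i(x)+\alpha(Mh)_i). \tag{3}$$

Thus $w$ is the geometric mean of two positive affine functions, and is therefore concave. Differentiating (3) three times gives $2ww'''+6w'w''=0$. Hence

$$w''\le0,\qquad w'''=-\frac{3w'w''}{w}.$$

From now on $w$, $f_i$ and their derivatives are evaluated at $\alpha=0$, and all functions of $t$ at $t=v_i$. The chain rule yields

$$
\begin{aligned}
f_i'&=2\psi_b'\,w',\\
f_i''&=A+B,\qquad\text{where } A:=2\psi_b''\,(w')^2,\quad B:=2\psi_b'\,w'',\\
f_i'''&=2\psi_b'''\,(w')^3+6\psi_b''\,w'w''+2\psi_b'\,w'''=2\psi_b'''\,(w')^3+6\,\xi\,w'w''.
\end{aligned}\tag{4}
$$

By (2) and $w''\le 0$, both $A$ and $B$ are nonnegative. If $f_i''=0$, then $w'=w''=0$, so the polynomial (3) is a nonzero constant. Both of its factors are then constant, whence $h_i=0$. It follows that $\nabla^2\Psi(x)[h,h]=\sum_if_i''>0$ whenever $h\ne0$.

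### 3.2. Upper Bound for $\nu(x)$

By (4), we have $(f_i')^2=N(v_i)A\le N(v_i)f_i''$. The Cauchy–Schwarz inequality gives

$$\Big(\sum_if_i'\Big)^2\le\Big(\sum_i\sqrt{N(v_i)f_i''}\Big)^2\le\Big(\sum_iN(v_i)\Big)\sum_if_i'',$$

which is the bound for $\nu(x)$.

### 3.3. Upper Bound for $\kappa(x)$

By the definition of $\bar\varphi$, the last line of (4) reads

$$f_i'''=\frac{\psi_b'''}{\psi_b''}\;w'\Big(A+\frac{3B}{\bar\varphi}\Big).$$

We square this and use $(w')^2=A/(2\psi_b'')$ and $0<\varphi\le\bar\varphi$. The result is

$$(f_i''')^2\le\frac{(\psi_b''')^2}{2\varphi^2(\psi_b'')^3}\,A(\varphi A+3B)^2=K(v_i)^2\,(3-\varphi)A\,(\varphi A+3B)^2.$$

The three nonnegative numbers $2(3-\varphi)A$, $\ \varphi A+3B$, $\ \varphi A+3B$ have arithmetic mean $2(A+B)$. By the AM–GM inequality,

$$(3-\varphi)A\,(\varphi A+3B)^2\le4(A+B)^3.$$

Therefore

$$|f_i'''|\le2K(v_i)\,(f_i'')^{3/2}. \tag{5}$$

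Since $(f_i'')^{3/2}\le f_i''\,\big(\sum_jf_j''\big)^{1/2}$, summing over $i$ gives

$$\Big|\sum_if_i'''\Big|\le2\max_iK(v_i)\,\Big(\sum_if_i''\Big)^{3/2}.$$

This is the bound for $\kappa(x)$, and Theorem 3.1 is proved. □

## 4. Complexity Number on the Central Path

For each $\mu>0$ there is exactly one point $x(\mu)\in\mathcal P^0$ with $x\,s(x)=\mu e$, that is, with $v=e$ [10, Part I]. These points form the central path. As in [2], we consider the local complexity number $\gamma(x):=\kappa(x)\sqrt{\nu(x)}$ at $x=x(\mu)$, using the same $\mu$ in the definition of $\Psi$. We abbreviate

$$b:=\psi_b''(1),\qquad c:=-\psi_b'''(1).$$

From $\psi'(1)=0$ we get $\psi_b'(1)=-1$. Hence $\xi(1)=b+1$ and $\bar\varphi(1)=c/(b\,\xi(1))$. Substituting $v=e$ in Theorem 3.1 now gives the bound [2, (59)].

**Corollary 4.1.** *For every b-kernel function and every $\mu>0$, we have $\nu(x(\mu))\le2n/b$, $\ \kappa(x(\mu))\le K(1)$ and $\gamma(x(\mu))\le\Gamma\sqrt{2n}$, where*

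$$\Gamma:=\frac{K(1)}{\sqrt b}=\begin{cases}\dfrac{\xi(1)}{b\sqrt{2(3-\bar\varphi(1))}}, & \bar\varphi(1)<2,\\[3mm] \dfrac{\xi(1)\,\bar\varphi(1)}{2\sqrt2\,b}, & \bar\varphi(1)\ge2.\end{cases}$$

Section 3 made no use of the skew-symmetry of $M$. Using it, in the form of (1), improves the corollary.

**Proposition 4.2.** *For every b-kernel function and every $\mu>0$, we have, with $\xi=\xi(1)$,*

$$\nu(x(\mu))=\frac{2n}{\xi},\qquad \kappa(x(\mu))\le\frac{c+3\xi}{(2\xi)^{3/2}}\le K(1).$$

*Consequently,*

$$\gamma(x(\mu))\le\Gamma^*\sqrt n<\Gamma\sqrt{2n},\qquad\text{where } \Gamma^*:=\frac{c+3\xi}{2\xi^2}.$$

**Proof.** Let $x=x(\mu)$. Write $w_i$ for the function $w$ of Section 3.1 that belongs to the index $i$, and put $r:=\big(\sum_i(w_i')^2\big)^{1/2}$. By (1), the sum $\sum_iw_i(\alpha)^2$ is affine in $\alpha$, so its second derivative vanishes. Since $w_i(0)=1$ and $w_i''\le0$, this means that $\sum_i|w_i''|=r^2$. Summing (4) over $i$ and using $|w_i'|\le r$, we obtain

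$$\nabla\Psi(x)[h]=-2\sum_iw_i',\qquad \nabla^2\Psi(x)[h,h]=2\xi r^2,\qquad |\nabla^3\Psi(x)[h,h,h]|\le2(c+3\xi)r^3.$$

The last two relations give the first inequality for $\kappa(x)$. The first two give $\nu(x)\le2n/\xi$, because $(\sum_iw_i')^2\le nr^2$.

As the Hessian is positive definite, $r=0$ implies $h=0$. The linear map $h\mapsto(w_1',\dots,w_n')$ is therefore a bijection of $\mathbb R^n$. Choosing $h$ such that $w_i'=1$ for all $i$ shows that $\nu(x)=2n/\xi$.

Finally, (5) was derived from the expressions in (4) for arbitrary $w'$ and arbitrary $w''\le0$. For $w=w'=1$ and $w''=-1$ it states that $c+3\xi\le K(1)(2\xi)^{3/2}$. Together with $\xi>b$, this gives the remaining inequalities. □

Table 1 evaluates both bounds for the ten examples of b-kernel functions in [2, Table 2]. The column $\Gamma$ agrees with that table. In particular, $\frac12<\Gamma<1$ in lines 2–4, 6, 7, 9 and 10, and in line 8 if $p\ge1.3$.

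**Table 1:** Coefficients in the bounds $\gamma(x(\mu))\le\Gamma\sqrt{2n}$ and $\gamma(x(\mu))\le\Gamma^*\sqrt n$

| | $\psi_b(t)$ | $b$ | $c$ | $\Gamma$ | $\Gamma^*$ |
|---|---|---|---|---|---|
| 1 | $-\log t$ | $1$ | $2$ | $1$ | $1$ |
| 2 | $\frac1t-1$ | $2$ | $6$ | $\frac34$ | $\frac56$ |
| 3 | $\frac{t^{-2}-1}{2}$ | $3$ | $12$ | $\frac23$ | $\frac34$ |
| 4 | $\frac{t^{1-p}-1}{p-1},\ p>1$ | $p$ | $p(p+1)$ | $\frac{p+1}{2p}$ | $\frac{p+3}{2(p+1)}$ |
| 5 | $\frac{t^{1-p}-1}{p(p-1)}-\frac{p-1}{p}(t-1),\ p>1$ | $1$ | $p+1$ | $\frac{2}{\sqrt{5-p}}$ if $p\le3$; $\frac{p+1}{2\sqrt2}$ if $p\ge3$ | $\frac{p+7}{8}$ |
| 6 | $\exp(\frac1t-1)-1$ | $3$ | $13$ | $\sqrt{\frac{32}{69}}$ | $\frac{25}{32}$ |
| 7 | $\frac1p\big(\exp(\frac pt-p)-1\big),\ p>0$ | $p+2$ | $p^2+6p+6$ | $\sqrt{\frac{(p+3)^3}{2(p+2)(2p^2+9p+12)}}$ | $\frac{p^2+9p+15}{2(p+3)^2}$ |
| 8 | $-\int_1^t\exp(\frac pu-p)\,du,\ p\ge1$ | $p$ | $p(p+2)$ | $\sqrt{\frac{(p+1)^3}{2p^2(2p+1)}}$ | $\frac{p^2+5p+3}{2(p+1)^2}$ |
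| 9 | $\frac6\pi\cot\frac{3\pi t}{4t+2}$ | $\frac43$ | $\frac{48+\pi^2}{18}$ | $\frac72\sqrt{\frac{7}{120-\pi^2}}$ | $\frac{174+\pi^2}{196}$ |
| 10 | $\exp\big(\exp(\frac4\pi\cot\frac{\pi t}{t+1})-1\big)-1$ | $3$ | $\frac{100+\pi^2}{8}$ | $\frac{16}{\sqrt{3(188-\pi^2)}}$ | $\frac{196+\pi^2}{256}$ |

**Remark 4.3.** It is observed in [2] that only line 1 gives an SCBF. In that line $N\equiv2$ and $K\equiv1$, so Theorem 3.1 gives the uniform constants $\nu=2n$ and $\kappa=1$. Excluding the other lines requires a lower bound, which a standard argument provides (cf. [7, Section 4.2]).

Suppose that $\nu(x)\le\nu$ on $\mathcal P^0$ for some $\nu>0$. For $0<\alpha\le1$ we have $s(\alpha e)=\alpha e+(1-\alpha)q>0$, so $\alpha e\in\mathcal P^0$. Put $g(\alpha):=\Psi(\alpha e)$ and $F:=\exp(-g/\nu)$. Then $F>0$ and $F''=F\cdot\big((g')^2-\nu g''\big)/\nu^2\le0$. Hence $F(\alpha)\ge\alpha F(1)$, that is,

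$$g(\alpha)\le g(1)+\nu\log\frac1\alpha.$$

At $\alpha e$ we have $v_1=\alpha/\sqrt\mu$, and all terms $\psi_b(v_i)$ are positive when $\alpha$ is small. Thus $\psi_b(t)=O(\log(1/t))$ as $t\downarrow0$. In lines 2–10, however, $\psi_b$ grows at least like a negative power of $t$. In these cases $\nu(x)$ is therefore unbounded, and $\Psi$ is not an SCBF.

## 5. Conclusions

We close with three remarks. First, the proof of Theorem 3.1 uses only the sign conditions (2) and the factorization (3). It is therefore valid for every square matrix $M$ and every vector $q$, at all points of $\mathcal P^0$.

Second, the proof explains the truncation in the definition of $\varphi$. Section 3.3 works with any number $z<3$ in $(0,\bar\varphi]$ in place of $\varphi$. The resulting constant is smallest when $z^2(3-z)$ is largest, which happens at $z=\min\{2,\bar\varphi\}$.

Third, in [2] the constancy of the parameters along the central path is read off from their upper bounds, and Corollary 4.1 recovers it in that sense. Proposition 4.2 shows that the exact value of $\nu(x(\mu))$ is constant as well. We make no such claim for the exact value of $\kappa(x(\mu))$. Accordingly, Table 1, like its counterpart in [2], compares upper bounds for the complexity numbers.
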